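\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of $\tilde O(T^{-1/4})$ Last-Iterate Convergence in
Bilinear Saddle-Point Problems over Convex Sets under Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit last-iterate convergence in bilinear saddle-point problems with
compact convex action sets and bandit feedback. Maiti et al.\ (2026) gave an
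efficient uncoupled algorithm for this setting and proved that, with high
probability, its iterates approach equilibrium at the rate
$\tilde O(T^{-1/4})$. We give a short, self-contained proof of their theorem,
for the same algorithm and with the same dependence on every parameter. The
proof uses no regret bound. It follows one potential function, which equals
the scaled duality gap up to a bounded term and which can grow only by a
squared estimation error.
\end{abstract}

\section{INTRODUCTION}

When two no-regret learners play a zero-sum game, their average strategies
approach equilibrium, but the strategies they actually use may cycle
\citep{mertikopoulos2018}. \citet{cai2025} showed how to avoid this in games
with linear utilities: each player runs a learning algorithm internally and
plays the running average of its outputs. \citet{maiti2026} carried the idea to
arbitrary compact convex action sets, with players who see only their own
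payoffs. Their dynamics use optimistic Follow-the-Regularized-Leader (OFTRL)
and have last-iterate rate $\tilde O(T^{-1/4})$ with high probability.

Their proof bounds the regret of each internal learner. It develops a pair of
norms for each action set and proves the RVU (regret bounded by variation in
utilities) inequality of \citet{syrgkanis2015}. It then extends that inequality
to biased and noisy utilities, and finally adds the two players' bounds so that
the variation terms cancel. The theorem itself concerns only the duality gap,
which suggests the following question.

\begin{quote}
\emph{Can the duality gap of these dynamics be controlled directly, one phase
at a time, without analyzing either player's regret?}
\end{quote}

\subsection{Problem Setting}

We show that it can, in the model of \citet{maiti2026}. The action sets
$\cX\subset\R^n$ and $\cY\subset\R^m$ are compact and convex, and they span
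their ambient spaces. An unknown matrix $A$ satisfies $|\ip{x}{Ay}|\le1$ on
$\cX\times\cY$. In round $k$ the players choose $x_k\in\cX$ and $y_k\in\cY$
using independent private randomness. The row player sees only the reward
$\ip{x_k}{Ay_k}$, and the column player sees only its negative. Neither knows
the other's action set or its dimension.

Put $\cZ:=\cX\times\cY$ and $J(x,y):=(Ay,-A^\top x)$. The linear map $J$ is
skew-symmetric, that is, $\ip{z}{Jz}=0$ for all $z$. The duality gap of
$z=(x,y)\in\cZ$ is
\[
\Gap(z):=\max_{w\in\cZ}\ip{w}{Jz}
=\max_{x'\in\cX}\ip{x'}{Ay}-\min_{y'\in\cY}\ip{x}{Ay'}.
\]
This function is convex and at most $2$ on $\cZ$. If $\Gap(z)\le\varepsilon$,
then neither player can gain more than $\varepsilon$ by deviating, so $z$ is an
$\varepsilon$-approximate Nash equilibrium. We write $\|\cdot\|$ for the
Euclidean norm and its operator norm. Logarithms are natural.

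\subsection{Contributions}

We reprove the main theorem of \citet{maiti2026} at full strength
(Theorem~\ref{thm:main}). The algorithm and step size are theirs, the guarantee
holds for all rounds simultaneously, and we recover the explicit bound from
their proof,
\[
\varepsilon_k=O\big((n^3+m^3)\log(ek)\,\log^{1/4}(8k^2/\delta)\,k^{-1/4}\big).
\]

The new step is Lemma~\ref{lem:potential}. We treat the two updates as a single
maximization over $\cZ$ and apply its optimality condition once per phase.
Together with skew-symmetry, this shows that a potential increases by at most a
squared error. The argument replaces both the RVU inequality, with its
auxiliary FTRL sequence and stability estimate, and the noisy extension of that
inequality, with its pseudo-utilities and summation by parts. Since the error
may be an arbitrary vector, exploration bias and sampling noise go through the
lemma together.

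The remaining steps also become shorter. A change of coordinates makes the
regularizers Euclidean, so we need no tailored norms, polar bodies or Bregman
divergences. The estimator is an average of bounded independent vectors, so we
need no concentration theory for least squares. The only results quoted in the
proof are the Chernoff and Hoeffding inequalities.

\subsection{Related Work}

The closest work is \citet{maiti2026}, which contains the only earlier proof of
the theorem that we know. Our Lemma~\ref{lem:estimate} is a variant of their
concentration lemma. We prove it in full, keeping their pairing of rounds and
their Chernoff bound on the sample counts. The averaging framework, and the
insight that the accumulated estimation error should be of second order, are
due to \citet{cai2025}. For matrix games in which a sampled entry is observed,
see \citet{cai2023} and \citet{fiegel2025,fiegel2026}. That feedback model
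differs from the one considered here.

Our potential belongs to the family of energy functions for zero-sum games.
Continuous-time FTRL has a conserved energy \citep{mertikopoulos2018}, and
\citet{wibisono2022} use skew-symmetry and a modified energy to study
alternating mirror descent. \citet{lazarsfeld2025} express total regret as an
energy and bound it for optimistic fictitious play in $2\times2$ games.
\citet{lazarsfeld2026} prove energy dissipation for optimistic multiplicative
weights. These analyses assume exact gradients. Induction on a smoothed duality
gap also underlies the excessive gap technique of \citet{nesterov2005}, and
charging the error of an optimistic prediction to the movement of the iterates
is the idea of \citet{rakhlin2013} and \citet{syrgkanis2015}. What we add is
the particular potential \eqref{eq:potential}, whose movement term sits inside
the maximum, and its use with inexact cumulative payoffs.

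\section{ALGORITHM WITH LAST-ITERATE CONVERGENCE}

Algorithm~\ref{alg:main} restates the dynamics of \citet{maiti2026}, with
integer rounding made explicit. It takes two geometric inputs. The first is an
exploration basis $b_1,\dots,b_n\in\cX$ with
\begin{equation}\label{eq:design}
V:=\frac1n\sum_{i=1}^n b_ib_i^\top\succ0,
\qquad x^\top V^{-1}x\le2n^2\quad\text{for all }x\in\cX.
\end{equation}
The second is a matrix $H\succ0$ whose ellipsoid $E:=\{x:x^\top Hx\le1\}$
satisfies
\begin{equation}\label{eq:ellipsoid}
E\subseteq\conv(\cX\cup-\cX)\subseteq\sqrt{n(n+1)}\,E.
\end{equation}
Section~\ref{sec:efficiency} recalls how these inputs are obtained. The column
player runs the same procedure on $\cY$ with its own inputs and rewards,
producing $\tilde y_t$, $\bar y_t$ and $\widehat\theta^y_t$.

\begin{algorithm}[ht]
\caption{The row player's algorithm \citep{maiti2026}}\label{alg:main}
\begin{algorithmic}[1]
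\Require $\delta\in(0,\frac12]$, step size $\eta>0$, basis $b_1,\dots,b_n$,
matrix $H$.
\State $\tilde x_1\gets\frac1n\sum_i b_i$ and $\widehat\theta^x_0\gets0$.
\For{phase $t=1,2,\dots$}
  \State $L_t\gets\log(8t^2/\delta)$, \ $B_t\gets\lceil L_tt^3\rceil$, \
  $\lambda_t\gets t^{-2}$, \ $\bar x_t\gets\frac1t\sum_{\ell\le t}\tilde x_\ell$.
  \For{$s=1,\dots,B_t$}
    \State Draw a label: $0$ with probability $\frac12$, and each of
    $1,\dots,n$ with probability $\frac1{2n}$.
    \State On label $0$ play $\bar x_t$. On label $i\ge1$ play
    $(1-\lambda_t)\bar x_t+\lambda_tb_i$. Observe the reward $r_{t,s}$.
  \EndFor
  \State Form $\widehat\theta^x_t$ as in Section~\ref{sec:estimator}, and set
  $\widehat u^x_t\gets t\widehat\theta^x_t-(t-1)\widehat\theta^x_{t-1}$.
  \State $\tilde x_{t+1}\gets\argmax_{x\in\cX}
  \big\{\ip{x}{\sum_{\ell\le t}\widehat u^x_\ell+\widehat u^x_t}
  -\frac1{2\eta}x^\top Hx\big\}$.
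\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Sampling method and estimator}\label{sec:estimator}

We use the estimator of \citet[Appendix~A.2]{maiti2026}. Fix a phase $t$ and
let $N:=\lfloor B_t/(4n)\rfloor$. Call the phase \emph{complete} if label $0$
occurs at least $nN$ times and every other label occurs at least $N$ times. If
$t^3<32n^2$ or the phase is not complete, set $\widehat\theta^x_t:=0$. (The
value chosen for an incomplete phase with $t^3\ge32n^2$ plays no role in the
proof.)

Otherwise, take the first $N$ rounds of each nonzero label, and match these
$nN$ rounds in order with the first $nN$ rounds of label $0$. If $s'$ is the
$j$-th round with label $i$ and $s$ is its partner, put
\[
\rho_{j,i}:=\frac{r_{t,s'}-(1-\lambda_t)r_{t,s}}{\lambda_t}.
\]
The estimate $\widehat\theta^x_t$ is the least-squares fit to the data
$(b_i,\rho_{j,i})$. As the $b_i$ form a basis, this just means that
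\begin{equation}\label{eq:average}
\ip{b_i}{\widehat\theta^x_t}=\frac1N\sum_{j=1}^N\rho_{j,i}
\qquad(i=1,\dots,n).
\end{equation}

We need two standard tail bounds.
\begin{itemize}
\item \emph{Chernoff's inequality.} A binomial variable $W$ with mean $\mu$
satisfies $\Pr(W\le\mu/2)\le e^{-\mu/8}$.
\item \emph{Hoeffding's inequality for vectors}
\citep[Theorem~3.5]{pinelis1994}. If $W_1,\dots,W_N\in\R^n$ are independent,
have mean zero and satisfy $\|W_j\|\le c$, then
$\Pr\big(\|\frac1N\sum_jW_j\|\ge a\big)\le2e^{-Na^2/(2c^2)}$ for all $a>0$.
\end{itemize}

\begin{lemma}[Estimation error]\label{lem:estimate}
For each $t\ge1$, with probability at least $1-\delta/(8t^2)$,
\[
\max_{x\in\cX}|\ip{x}{\widehat\theta^x_t-A\bar y_t}|\le33\,(n/t)^{3/2}.
\]
The same holds for $\widehat\theta^y_t+A^\top\bar x_t$, with $\cY$ and $m$ in
place of $\cX$ and $n$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat the row player. If $t^3<32n^2$, the left side
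is at most $1$ and the right side exceeds $1$. So assume $t^3\ge32n^2$. Then
$B_t\ge4n$, and hence $N\ge B_t/(8n)\ge L_tt^3/(8n)$.

Each label has expected count at least $B_t/(2n)\ge16nL_t$, and completeness
asks for at most half of each expected count. By Chernoff's inequality, the
phase is incomplete with probability at most $(n+1)e^{-2nL_t}\le2e^{-2L_t}$.

Now condition on the earlier phases and on the row player's labels in a
complete phase $t$. The column player's actions are
$y_{t,s}=(1-\lambda_t)\bar y_t+\lambda_tw_s$, where the $w_s\in\cY$ are
i.i.d.\ and equal $\bar y_t$ with probability at least $\frac12$. Their mean
$\widehat y:=\E[y_{t,s}]$ therefore satisfies
\begin{equation}\label{eq:bias}
|\ip{x}{A(\widehat y-\bar y_t)}|\le\lambda_t\le(n/t)^{3/2}
\qquad\text{for all }x\in\cX.
\end{equation}
Substituting the two rewards into the definition of $\rho_{j,i}$ gives
\[
\rho_{j,i}=\ip{b_i}{Ay_{t,s'}}+(1-\lambda_t)\ip{\bar x_t}{A(w_{s'}-w_s)}.
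\]
Thus $\rho_{j,i}$ lies in $[-3,3]$ and has mean
$\ip{b_i}{A\widehat y}\in[-1,1]$. The $N$ vectors
$(\rho_{j,1},\dots,\rho_{j,n})$ use disjoint sets of rounds, so they are
independent, and each is within distance $c=4\sqrt n$ of its mean. Let
$v:=\widehat\theta^x_t-A\widehat y$. By \eqref{eq:average} and Hoeffding's
inequality with $a^2=512n^2/t^3$, we have $\sum_i\ip{b_i}{v}^2\le a^2$ except
with probability $2e^{-2L_t}$. In that case Cauchy--Schwarz and
\eqref{eq:design} give, for all $x\in\cX$,
\[
\ip{x}{v}^2\le(x^\top V^{-1}x)(v^\top Vv)
\le2n\sum_{i=1}^n\ip{b_i}{v}^2\le32^2(n/t)^3.
\]
Together with \eqref{eq:bias}, this is the claimed bound. The total failure
probability is at most $4e^{-2L_t}\le e^{-L_t}=\delta/(8t^2)$.
\end{proof}

\subsection{The regularizer and the choice of coordinates}\label{sec:coordinates}

Let $G$ be the column player's counterpart of $H$. Change coordinates by
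$x\mapsto H^{1/2}x$ and $y\mapsto G^{1/2}y$, and replace $A$ by
$H^{-1/2}AG^{-1/2}$. Rewards, duality gaps and the conditions
\eqref{eq:design} and \eqref{eq:ellipsoid} are preserved. By
\eqref{eq:average}, the estimates become $H^{-1/2}\widehat\theta^x_t$ and
$G^{-1/2}\widehat\theta^y_t$, so their inner products with actions are
preserved too. The transformed process is therefore Algorithm~\ref{alg:main}
with identity matrices, and \emph{we assume from now on that $H=I$ and $G=I$}.

Write $D:=n^3+m^3$. We then have
\begin{equation}\label{eq:geometry}
\|z\|^2\le2D\quad(z\in\cZ),\qquad
\|v\|\le\max_{x\in\cX}|\ip{x}{v}|\quad(v\in\R^n),\qquad
\|J\|=\|A\|\le1,
\end{equation}
and the middle inequality also holds for $\cY$. The first inequality comes from
the outer inclusion in \eqref{eq:ellipsoid}. The other two hold because
$\conv(\cX\cup-\cX)$ and $\conv(\cY\cup-\cY)$ contain the unit balls, and
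bounds on $|\ip{x}{v}|$ and $|\ip{x}{Ay}|$ extend from the action sets to these
hulls.

\subsection{Main result}

\begin{theorem}[\citealp{maiti2026}]\label{thm:main}
Suppose that both players run Algorithm~\ref{alg:main} with $\eta=\frac16$.
With probability at least $1-\delta$, simultaneously for all $k\ge1$, the pair
$(x_k,y_k)$ played in round $k$ satisfies
\[
\Gap(x_k,y_k)\le\varepsilon_k:=
4000\,(n^3+m^3)\log(ek)\left(\frac{\log(8k^2/\delta)}{k}\right)^{1/4}.
\]
In particular, $(x_k,y_k)$ is an $\varepsilon_k$-approximate Nash equilibrium.
\end{theorem}

\section{TECHNICAL DETAILS FOR THE MAIN RESULT}

We first prove a deterministic statement about OFTRL when its cumulative payoff
vector is perturbed.

\begin{lemma}[Duality gap under perturbations]\label{lem:potential}
Suppose that $\|J\|\le1$, that $\|z\|^2\le R$ on $\cZ$, and that
$0<\eta\le1/\sqrt8$. Let $z_1\in\cZ$ and $\xi_2,\xi_3,\ldots\in\R^{n+m}$ be
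arbitrary. Write $S_t:=z_1+\dots+z_t$, where for $t\ge2$
\begin{equation}\label{eq:update}
z_t=\argmax_{z\in\cZ}
\Big\{\ip{z}{J(S_{t-1}+z_{t-1})+\xi_t}-\frac{\|z\|^2}{2\eta}\Big\}.
\end{equation}
Then, for every $T\ge1$,
\[
T\Gap(S_T/T)\le\Gap(z_1)+\frac R\eta+2\eta\sum_{t=2}^T\|\xi_t\|^2.
\]
\end{lemma}

\begin{proof}
Define
\begin{equation}\label{eq:potential}
F_t(z):=\ip{z}{JS_t}-\frac{\|z\|^2}{2\eta},\qquad
P_t:=\max_{z\in\cZ}\Big\{F_t(z)+\frac{\|z-z_t\|^2}{4\eta}\Big\}.
\end{equation}
Since $\|z-z_t\|^2-2\|z\|^2\in[-2R,2R]$ on $\cZ$, the potential $P_t$ is within
$R/(2\eta)$ of $\max_{z\in\cZ}\ip{z}{JS_t}=t\Gap(S_t/t)$. It therefore suffices
to show that $P_t\le P_{t-1}+2\eta\|\xi_t\|^2$ for $t\ge2$.

Let $q:=J(z_t-z_{t-1})-\xi_t$. The objective in \eqref{eq:update} is the
quadratic $F_t(z)-\ip{z}{q}$. Expand it around its maximizer $z_t$. The linear
term is nonpositive on the convex set $\cZ$, so for every $z\in\cZ$,
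\begin{equation}\label{eq:optimality}
F_t(z)\le F_t(z_t)+\ip{z-z_t}{q}-\frac{\|z-z_t\|^2}{2\eta}.
\end{equation}
Since $\ip{z-z_t}{q}\le\|z-z_t\|^2/(4\eta)+\eta\|q\|^2$, this gives the first
inequality in
\begin{align*}
P_t&\le F_t(z_t)+\eta\|q\|^2\\
&\le F_{t-1}(z_t)+2\eta\|z_t-z_{t-1}\|^2+2\eta\|\xi_t\|^2\\
&\le P_{t-1}+2\eta\|\xi_t\|^2.
\end{align*}
The second uses $F_t(z_t)-F_{t-1}(z_t)=\ip{z_t}{Jz_t}=0$ and $\|J\|\le1$. The
third uses $2\eta\le1/(4\eta)$ and the choice $z=z_t$ in the definition of
$P_{t-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $z_t:=(\tilde x_t,\tilde y_t)$, so that $S_t=t(\bar x_t,\bar y_t)$. Let
$\widehat\theta_t:=(\widehat\theta^x_t,\widehat\theta^y_t)$ and
$\Delta_t:=t\widehat\theta_t-JS_t$, with $S_0=\Delta_0=0$. Since
$\sum_t2\delta/(8t^2)<\delta$, Lemma~\ref{lem:estimate} and
\eqref{eq:geometry} show that, with probability at least $1-\delta$,
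\[
\|\Delta_t\|^2\le33^2D/t\qquad\text{for all }t\ge1.
\]
We work on this event.

The sums of the $\widehat u_\ell$ in Algorithm~\ref{alg:main} telescope. Hence
the joint payoff vector that determines $z_{t+1}$ is
\[
2t\widehat\theta_t-(t-1)\widehat\theta_{t-1}
=J(S_t+z_t)+2\Delta_t-\Delta_{t-1}.
\]
The two updates together are thus \eqref{eq:update} with
$\xi_{t+1}=2\Delta_t-\Delta_{t-1}$. From
$\|\xi_{t+1}\|^2\le6\|\Delta_t\|^2+3\|\Delta_{t-1}\|^2$ we get
$\sum_{t=2}^T\|\xi_t\|^2\le9\cdot33^2D\log(eT)$.
Lemma~\ref{lem:potential}, with $R=2D$ and $\eta=\frac16$, now gives
\[
T\Gap(\bar x_T,\bar y_T)\le2+12D+3267D\log(eT)\qquad\text{for all }T\ge1.
\]

Let round $k$ belong to phase $T$. Then
$(x_k,y_k)=(1-\lambda_T)(\bar x_T,\bar y_T)+\lambda_Tw$ for some $w\in\cZ$. As
$\Gap$ is convex with values in $[0,2]$ on $\cZ$,
\begin{equation}\label{eq:played}
\Gap(x_k,y_k)\le\Gap(\bar x_T,\bar y_T)+\frac2{T^2}
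\le\frac{3300\,D\log(eT)}{T}.
\end{equation}
Finally, $T\le k\le TB_T\le2L_kT^4$. So $\log(eT)\le\log(ek)$ and
$1/T\le(2L_k/k)^{1/4}$, and the theorem follows from
$3300\cdot2^{1/4}<4000$.
\end{proof}

\section{COMPUTATIONAL EFFICIENCY OF THE ALGORITHM}\label{sec:efficiency}

We have not changed the algorithm, so it remains efficient whenever the action
sets have efficient linear optimization oracles. As \citet{maiti2026} note,
such an oracle yields in polynomial time a basis satisfying \eqref{eq:design}
\citep{hazan2016} and an ellipsoid satisfying \eqref{eq:ellipsoid}
\citep[Theorem~4.6.3]{grotschel1988}. Each phase then requires one $n\times n$
linear system \eqref{eq:average} and the maximization of one concave quadratic
$f$ over $\cX$.

The proof also shows that this maximization need not be exact. Suppose that the
row player only finds $\tilde x_t\in\cX$ with
$\max_{x\in\cX}\ip{\nabla f(\tilde x_t)}{x-\tilde x_t}\le1/t$, and likewise for
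the column player. Then \eqref{eq:optimality} gains an additive $2/t$ and the
bound of Lemma~\ref{lem:potential} gains at most $2\log T$, so
\eqref{eq:played} still holds. For a concave function with $M$-Lipschitz
gradient on a compact convex set of diameter $d$, the Frank--Wolfe method meets
this criterion with tolerance $\gamma$ in $O(1+Md^2/\gamma)$ oracle calls
\citep[Theorem~2]{jaggi2013}. In the coordinates of
Section~\ref{sec:coordinates} we have $M=6$ and $d^2\le4n(n+1)$, so $O(n^2t)$
calls suffice to compute $\tilde x_t$.

\section{CONCLUSION}

We derived the $\tilde O(T^{-1/4})$ last-iterate guarantee of
\citet{maiti2026} from a concentration bound for sample means and a one-step
inequality for a potential. The second ingredient assumes nothing about the
source of the errors, so it applies unchanged to other sampling schemes and
estimators. It does rely on $J$ being linear and skew-symmetric. Is there an
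equally direct argument for convex-concave games under bandit feedback?

\end{document}
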